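# The limits of tractability for preference robust optimization with quasi-concave choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Haskell, Huang and Xu showed that a sorting algorithm computes the worst case over all monotone, Lipschitz, quasi-concave choice functions that fit a list of pairwise comparisons. We determine which further questions can be put to the decision maker without losing tractability. We consider every fixed question type that confines the values of several prospects to a finite union of rational polyhedra and is unaffected by adding a constant to all values.

If the type is not closed under componentwise minima, evaluating the robust choice function is NP-hard, already with two scenarios and one attribute. If it is closed, we reduce exact evaluation to approximating one stochastic game of polynomial size. A recent algorithm for such games then gives polynomial time in any dimension. An explicit criterion splits the closed types into those for which repeated sorting converges at a polynomial rate and those for which it can need exponentially many rounds. Finally, the two error-budget models of Wu et al. are NP-hard to approximate. All results also hold under law invariance with equally likely scenarios.

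**Key words:** preference robust optimization, quasi-concave choice functions, complexity dichotomy, stochastic games

## 1 Introduction

An analyst who optimizes on behalf of a decision maker (DM) rarely knows the DM's choice function. Preference robust optimization (PRO) collects answers to a questionnaire and scores each prospect by the least favorable function that fits them. This score is the robust choice function (RCF). When the candidate functions are concave, fitting them to data is a linear program (LP), and any answer that is linear in the function values can simply be appended.

Wu, Haskell, Huang and Xu (2022) weakened concavity to quasi-concavity and allowed several attributes. The fitting problem becomes disjunctive. For weak pairwise comparisons they nevertheless solve it by sorting the $J$ elicited prospects with $O(J^2)$ LPs. Their Section 7.3 proposes richer constraints and notes that one of them defeats this algorithm.

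In this paper we locate two boundaries within a broad class of piecewise linear questions. One is where tractability ends. The other is where repeated sorting stops being efficient.

### 1.1 Motivating examples

**Example 1.1** (Strict preference). Take two scenarios and one attribute, with Lipschitz constant one and $\phi(0,0)=0$. Suppose the DM prefers $W=(-2,0)$ to $Y=(-1,-1)$. If this is recorded as $\phi(W)\ge\phi(Y)$, the RCF gives both prospects the value $-1$, attained by the mean. The model may then recommend the prospect that the DM rejected. A margin, $\phi(W)\ge\phi(Y)+\delta$, removes the tie. But now the value of a better prospect depends on that of a worse one, so the values cannot be fixed in decreasing order.

**Example 1.2** (Strength of preference). The DM says that moving from $Y$ to $W$ is worth at least as much as moving from $Y'$ to $W'$. In a concave model this adds one row to an LP. However, the pointwise minimum of two functions that obey the statement may violate it. We will see that this alone makes the quasi-concave model NP-hard.

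### 1.2 Contributions

A *question type* is a nonempty finite union of rational polyhedra that is invariant under adding a constant to all coordinates. We fix finitely many types and allow them alongside ordinary comparisons.

First, we prove a dichotomy (Theorem 3.1). If every type is closed under componentwise minima, the RCF can be computed exactly in polynomial time for any numbers $T$ of scenarios and $N$ of attributes. This part uses a recent algorithm for stochastic games as a black box. If some type is not closed, the threshold problem for the RCF is NP-complete for every fixed $T,N$ with $TN\ge2$.

Second, we divide the closed types into *tame* and *wild* ones (Theorem 4.1). For tame types and consistent data, repeated sorting reaches relative error $\varepsilon$ in $O(J^5\log(J/\varepsilon))$ rounds. For every wild type it can need exponentially many rounds once $TN\ge2$. The table gives examples.

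| Statement | Constraint | Class |
|---|---|---|
| $W$ is nearly as good as $Y$ | $\phi(W)\ge\phi(Y)-\gamma$, $\gamma\ge0$ | tame |
| $W$ is not the sole worst of three | $\phi(W)\ge\min\{\phi(Y),\phi(Y')\}$ | tame |
| $W$ is clearly better than $Y$ | $\phi(W)\ge\phi(Y)+\delta$, $\delta>0$ | wild |
| $W$ is at least halfway from $Y$ to $Y'$ | $2\phi(W)\ge\phi(Y)+\phi(Y')$ | wild |
| $W$ is at most halfway | $2\phi(W)\le\phi(Y)+\phi(Y')$ | NP-complete |
| $W$ is not the sole best of three | $\phi(W)\le\max\{\phi(Y),\phi(Y')\}$ | NP-complete |
| Strength of preference | $\phi(W)-\phi(Y)\ge\phi(W')-\phi(Y')$ | NP-complete |

Third, we show that both error-budget models of Wu et al. are NP-hard to approximate for every fixed $T,N$ with $TN\ge2$ (Theorem 5.1). This includes the continuous budget, whose concave counterpart is an LP.

### 1.3 Literature review

#### 1.3.1 PRO models

Armbruster and Delage (2015) and Delage and Li (2018) give LP formulations for concave utilities and convex risk measures. The former also consider erroneous answers. Margins and intensities of preference are standard in robust ordinal regression with additive value functions (Greco et al., 2008; Figueira et al., 2009). Our model, its split into a value problem and an interpolation problem, and the substance of Proposition 2.1 come from Wu et al. (2022).

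#### 1.3.2 Constraint satisfaction

Closure under minima or maxima is a classical source of tractability (Jeavons and Cooper, 1995). The closest earlier work is Bodirsky and Mamino (2018). They describe the max-closed, translation-invariant semilinear relations and use stochastic games to place their satisfiability problem in NP ∩ coNP. They also show that adding any relation that is not max-closed to their full max-closed language gives NP-hardness.

Our dichotomy follows this pattern, with two additional obstacles. For hardness, only weak comparisons are available besides the new type, so the remaining gadgets must come from planar geometry. For tractability, quasi-concavity imposes exponentially many implicit constraints as the dimension grows.

#### 1.3.3 Stochastic games

Stochastic games were introduced by Shapley (1953), and Condon (1992) studied the complexity of the simple ones. We use the approximation algorithm of the preprint [CSG] (2026). The preprint [RMDP] (2026) relates robust Markov decision processes to the same games. The repeating moves in our construction resemble those of the Big Match (Blackwell and Ferguson, 1968).

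### 1.4 Organization

Section 2 sets up the model and Section 3 presents the dichotomy. Section 4 studies repeated sorting, Section 5 treats erroneous answers, and Section 6 concludes. Proofs are in the appendices.

## 2 Preference robust choice model

**Notation.** Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Inputs are rational and written in binary.

### 2.1 Choice functions

A prospect is a matrix $X\in\mathbb R^{T\times N}$, with one row per scenario and one column per attribute. In the *base case*, $\Sigma$ is the trivial group. In the *law invariant case*, scenarios are equally likely and $\Sigma$ consists of all row permutations. Let $\mathcal F$ be the set of real-valued functions with the following properties.

- **[Mon]** $X\le Y$ implies $\phi(X)\le\phi(Y)$.
- **[QCo]** The upper level sets of $\phi$ are convex.
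- **[Lip]** $|\phi(X)-\phi(Y)|\le\|X-Y\|$.
- **[Law]** $\phi(\sigma X)=\phi(X)$ for all $\sigma\in\Sigma$.

Other Lipschitz constants are handled by rescaling the prospects. The class $\mathcal F$ is closed under finite minima and under adding constants.

### 2.2 Robust choice functions

**Definition 2.1.** A *question type* is a nonempty finite union $R\subseteq\mathbb R^r$ of closed rational polyhedra with $R+t\mathbf 1=R$ for all real $t$. A *statement* of type $R$ lists prospects $\theta_1,\dots,\theta_r$ and asserts that $(\phi(\theta_1),\dots,\phi(\theta_r))\in R$. The type is *min-closed* if it contains the componentwise minimum of any two of its points.

Fix a finite set $\mathcal Q$ of types. A data set $\mathcal E$ consists of comparisons $W\succeq Y$, meaning $\phi(W)\ge\phi(Y)$, and statements with types in $\mathcal Q$. Given a normalizing prospect $W_0$, the RCF is
$$\psi(X)=\inf\{\phi(X):\ \phi\in\mathcal F,\ \phi(W_0)=0,\ \phi\text{ satisfies }\mathcal E\}.$$
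The data are *consistent* if such a $\phi$ exists.

Let $\Theta$ consist of $W_0$ and the prospects in $\mathcal E$, and let $J=|\Theta|$. A vector $v\in\mathbb R^\Theta$ is *interpolable* if it is the restriction of a function in $\mathcal F$. It is *feasible* if it also satisfies $\mathcal E$ and $v_{W_0}=0$.

### 2.3 The interpolation and value problems

Let $P_X$ be the polyhedron of pairs $(\pi,q)$, where $\pi$ is a probability vector on $\Sigma\times\Theta$, $q\ge0$, and $\sum\pi_{\sigma,\theta}\,\sigma\theta\le X+q\mathbf 1$. Write $p$ for the marginal of $\pi$ on $\Theta$, and define
$$I_X(v)=\max_{(\pi,q)\in P_X}\ \min\Big\{\min_{\theta:\,p_\theta>0}v_\theta,\ \ \langle p,v\rangle-q\Big\}.\tag{1}$$

**Proposition 2.1.**
(i) The map $X\mapsto I_X(v)$ is the least function in $\mathcal F$ that dominates $v$ on $\Theta$. Hence $v$ is interpolable if and only if $I_\theta(v)\le v_\theta$ for all $\theta\in\Theta$.

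(ii) This function can be evaluated, or maximized over a rational polytope, with $J$ LPs of polynomial size.

(iii) The maximum in (1) is attained at a vertex of $P_X$. For rational $X$, every vertex gives a pair $(p,q)$ of polynomial encoding length.

Call a function *basic* if it is a minimum of finitely many terms $\langle p,y\rangle+c$, each with a rational probability vector $p$ and a rational constant $c$.

**Proposition 2.2.** Let $R$ be min-closed. For each $y$ there is a least point $\Pi(y)\in R$ with $\Pi(y)\ge y$. Each coordinate of this *repair map* is a finite maximum of basic functions, and $y\in R$ if and only if $\Pi(y)\le y$.

Suppose now that all types are min-closed, as comparisons are. Let $G_\theta(v)$ be the maximum of $I_\theta(v)$ and of all numbers $\Pi_i(v_{\theta_1},\dots,v_{\theta_r})$, taken over the comparisons and statements with $\theta_i=\theta$. The map $G$ is monotone and nonexpansive, commutes with adding constants, and satisfies $G(v)\ge v$. A vector is feasible exactly when
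$$G(v)\le v,\qquad v_{W_0}=0.\tag{2}$$
The feasible set is compact and min-closed. For consistent data it therefore has a least element $v^*$, and $\psi(X)=I_X(v^*)$ by Proposition 2.1. The *value problem* is to find $v^*$.

## 3 Evaluating the robust choice function

**Theorem 3.1.** Fix a finite set $\mathcal Q$ of question types. The following hold in both the base case and the law invariant case.

(i) Suppose every type is min-closed. Then in polynomial time one can decide consistency and, for consistent data, compute $\psi(X)$ exactly and maximize $\psi$ over a rational polytope. Here $T$ and $N$ are part of the input.

(ii) Suppose some type is not min-closed. Then deciding whether $\psi(X)\le t$ is NP-complete for every fixed $T,N$ with $TN\ge2$. Hardness holds on consistent data with polynomially bounded numerators and denominators.

**Corollary 3.2.** Consider the rational linear type $\sum_ia_i\phi(\theta_i)\ge b$, where $a\ne0$ and $\sum_ia_i=0$. Part (i) applies if exactly one $a_i$ is positive. Otherwise part (ii) applies.

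The condition $TN\ge2$ cannot be dropped. On the real line [QCo] follows from [Mon], so linear types lead to an LP.

### 3.1 A stochastic game for the value problem

Part (i) is the only one of our theorems that relies on the following result.

**Theorem 3.3** ([CSG], 2026). The limit-average values of a finite two-player zero-sum concurrent stochastic game with rational data can be approximated within $2^{-a}$ in time polynomial in $a$ and the size of the game.

We need it only for games that stop with positive probability after every move. Their values are the unique solution of Shapley's equations, which equate the value of each state with the value of a matrix game.

System (2) may contain exponentially many basic functions. We replace those in (1) by one small matrix game for each $\theta$. It suffices to treat the law invariant case, because the base case is the law invariant case with one scenario and $TN$ attributes.

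Given $x\in\mathbb R^\Theta$, $y\in\mathbb R$ and a small bonus $\beta>0$, define a matrix $M^\theta(x,y)$. The maximizer's rows are the triples $(\theta',t,t')$, which match scenario $t$ of $\theta$ with scenario $t'$ of $\theta'$. The minimizer has the following columns, where brackets denote indicators.

| Column | Entry in row $(\theta',t,t')$ |
|---|---|
| pass | $x_{\theta'}$ |
| audit $(t_0,n)$ | $x_{\theta'}+T\,[t=t_0]\,(\theta_{t,n}-\theta'_{t',n})$ |
| challenge $\theta''$ | $\beta+x_{\theta'}$ if $\theta'=\theta''$, and $\beta+y$ otherwise |
| first marginal $(\theta'',t_0)$ | $\beta+y+[\theta'=\theta'']\,(1/T-[t=t_0])$ |
| second marginal $(\theta'',t_0)$ | $\beta+y+[\theta'=\theta'']\,(1/T-[t'=t_0])$ |

An entry containing $y$ means that the state is played again. The marginal columns push the maximizer to use doubly stochastic matrices. The pass and audit columns then compute $\langle p,x\rangle-q$. The challenge columns handle the minimum over the support in (1), since they punish any appreciable weight on a prospect worth less than $y$.

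**Proposition 3.4.** For min-closed $\mathcal Q$, consistency can be decided and $v^*$ computed in polynomial time from a single approximation, to polynomially many bits, of the values of a stopping stochastic game of polynomial size.

Together with Theorem 3.3 and Proposition 2.1(ii), this proves Theorem 3.1(i).

### 3.2 Outline of proof of the lower bounds

All our lower bounds rest on one construction. It places triples of prospects along a parabola, far enough apart that quasi-concavity links values only within each triple.

**Lemma 3.5.** Let $TN\ge2$, $W_0=0$ and $L\ge1$. Consider a system with $n$ variables and constraints in total, each constraint having the form
$$x\ge-c\qquad\text{or}\qquad x\ge\min\{y,\ z,\ (y+z)/2-\tau\},\qquad c,\tau\in[0,L].\tag{3}$$
One can construct a prospect $\theta_x$ for each variable $x$, and $O(n)$ comparisons between prospects with entries $O(Ln^3)$, such that:

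(i) If $\phi\in\mathcal F$ satisfies the comparisons and $\phi(0)=0$, then the numbers $x=\phi(\theta_x)$ solve the system.

(ii) Every solution with values in $[-L,0]$ arises in this way from a law invariant $\phi\le0$. At each constructed prospect, the value of $\phi$ is a prescribed variable or a prescribed constant.

Taking $y=z$ in (3) gives $x\ge y-\tau$, and taking $\tau=0$ gives $x\ge\min\{y,z\}$. Comparisons alone therefore simulate monotone circuits. A type that is not min-closed supplies a free binary choice at each input, and NP-hardness follows.

## 4 The reach of the sorting algorithm

For min-closed types there is a natural alternative to the game. Solve the value problem for the comparisons, repair the violated statements, and solve again.

**Algorithm 1** (Repeated sorting).

1. Let $v^0$ be the least interpolable vector with $v^0_{W_0}=0$ that satisfies the comparisons. This is the value problem of Wu et al.
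2. Given $v^k$, let $v^{k+1}$ be the least interpolable $v\ge v^k$ that satisfies the comparisons and has $(v_{\theta_1},\dots,v_{\theta_r})\ge\Pi(v^k_{\theta_1},\dots,v^k_{\theta_r})$ for every statement.

Each round is a value problem with added constant lower bounds. We count rounds, regardless of how each is solved.

By Proposition 2.2, each $\Pi_i$ is affine on each of finitely many closed, full-dimensional rational polyhedra that cover $\mathbb R^r$ and are invariant under adding constants. A *piece* $(P,p,c)$ records that $\Pi_i(y)=\langle p,y\rangle+c$ on such a cell $P$. Its *spread* at $y$ is
$$\operatorname{osc}_p(y)=\max_{j:\,p_j>0}y_j-\min_{j:\,p_j>0}y_j.$$

**Definition 4.1.** A min-closed type is *tame* if every piece of every $\Pi_i$ satisfies:

- (a) $c\le0$;
- (b) the spread is bounded on $P$;
- (c) if $c=0$ and $p$ is not a unit vector, the spread has no zero on $P$.

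Otherwise the type is *wild*.

**Theorem 4.1.** The following hold in both the base case and the law invariant case.

(i) If all types in $\mathcal Q$ are tame and the data are consistent, then $\|v^*-v^k\|\le\varepsilon\|v^*-v^0\|$ after $O(J^5\log(J/\varepsilon))$ rounds, for $0<\varepsilon\le1/2$. The implied constant depends only on $\mathcal Q$.

(ii) Let $\mathcal Q$ contain a wild type, and fix $T,N$ with $TN\ge2$. For every $n$ there are consistent data with $O(n)$ prospects and $O(n)$-bit entries, and a prospect $\theta$, such that
$$v^*_\theta-v^k_\theta\ \ge\ \tfrac12(v^*_\theta-v^0_\theta)\ \ge\ 2^{-O(n)}\qquad\text{for all }k<2^n.$$

The next example shows that stochastic games already occur inside the model once strict comparisons are allowed.

**Example 4.1.** The values of a simple stochastic game form the least nonnegative solution of a system of max, min and average inequalities, with value one at the target. Give each vertex a variable $x\ge-2$, and require $x\ge-1$ at the target. Encode the max and min vertices by (3). For an average vertex with successors $y,z$, use two strict comparisons $y'\ge y+1$ and $z'\ge z+1$, and require
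$$x\ge\min\{y',\ z',\ (y'+z')/2-1\}.$$
The game values minus two give a solution. Conversely, any solution, truncated above at $-1$ and increased by two, satisfies the game's inequalities. By Lemma 3.5, $\psi(\theta_x)+2$ is exactly the value of the vertex.

## 5 Preference inconsistency

Now let the data consist only of comparisons $W_k\succeq Y_k$, $k=1,\dots,K$. Wu et al. (2022, Section 7.3) propose two error budgets. The first requires
$$\sum_k\max\{\phi(Y_k)-\phi(W_k),0\}\le\Gamma.$$
The second allows at most $m$ comparisons to fail. Denote the resulting RCFs by $\psi^\Gamma$ and $\psi^{(m)}$.

For a circuit of AND and OR gates, let $\mathrm{opt}$ be the least number of true inputs in a satisfying assignment.

**Theorem 5.1.** Fix $T,N$ with $TN\ge2$, in either the base case or the law invariant case. From such a circuit one can construct, in polynomial time, consistent comparisons and a prospect $X$ such that

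- $\psi^\Gamma(X)=-1/\mathrm{opt}$ for $\Gamma=1$;
- $\psi^{(m)}(X)=0$ if $m<\mathrm{opt}$, and $\psi^{(m)}(X)\le-1$ otherwise.

For each fixed $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}$ within a factor $2^{\log^{1-\varepsilon}s}$ on circuits of size $s$ (Dinur and Safra, 2004). Hence it is NP-hard to approximate $|\psi^\Gamma(X)|$ within a factor $2^{\log^{1-\varepsilon}K}$. It is also NP-hard to approximate $|\psi^{(m)}(X)|$ within any factor when $m$ is part of the input.

Deciding whether $\mathrm{opt}\le m$ is W[P]-complete with parameter $m$ (see Flum and Grohe, 2006). One can evaluate $\psi^{(m)}$ by running the sorting algorithm for each set of $m$ discarded comparisons. Unless FPT = W[P], this cannot be improved to time $f(m)$ times a polynomial, for any computable $f$.

## 6 Conclusions

Among the question types of Definition 2.1, and unless P = NP, the quasi-concave model is tractable exactly for the min-closed ones. These include strict comparisons, although repeated sorting is efficient only for the smaller class of tame types. Strength of preference and error budgets are hard even in the plane.

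Our general algorithm has a running time that depends on the encoding length of the prospects. We do not know whether wild types can be solved with a number of LPs bounded by a polynomial in $J$ alone.

## References

B. Armbruster and E. Delage. Decision making under uncertainty when preference information is incomplete. *Management Science*, 61(1), 2015.

D. Blackwell and T. S. Ferguson. The big match. *Annals of Mathematical Statistics*, 39(1), 1968.

M. Bodirsky and M. Mamino. Tropically convex constraint satisfaction. *Theory of Computing Systems*, 62, 2018.

A. Condon. The complexity of stochastic games. *Information and Computation*, 96(2), 1992.

[CSG] Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

E. Delage and J. Y.-M. Li. Minimizing risk exposure when the choice of a risk measure is ambiguous. *Management Science*, 64(1), 2018.

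I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

J. R. Figueira, S. Greco, and R. Słowiński. Building a set of additive value functions representing a reference preorder and intensities of preference: GRIP method. *European Journal of Operational Research*, 195(2), 2009.

J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

S. Greco, V. Mousseau, and R. Słowiński. Ordinal regression revisited: multiple criteria ranking using a set of additive value functions. *European Journal of Operational Research*, 191(2), 2008.

P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2), 1995.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43(1), 2002.

[RMDP] The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

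A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10), 1953.

J. Wu, W. B. Haskell, W. Huang, and H. Xu. Preference robust optimization with quasi-concave choice functions for multi-attribute prospects. arXiv:2008.13309, version of April 2022.

## A Proofs for Section 2

We repeatedly use the following fact (Schrijver, 1986, Theorem 10.2). The encoding length of a vertex of a polyhedron is polynomial in the dimension and in the largest encoding length of a defining inequality, whatever the number of inequalities.

### A.1 Proof of Proposition 2.1

For (iii), fix $(\pi,q)\in P_X$ and let $S$ be the support of $p$. Maximize $\langle p,v\rangle-q$ over the face of $P_X$ on which $p$ vanishes outside $S$. The maximum is attained at a vertex, and neither term in (1) decreases. A vertex is a basic solution of a system with $TN+1$ rows. It therefore has at most $TN+1$ nonzero coordinates, each of polynomial encoding length.

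For (i), we claim that
$$\{X:I_X(v)\ge a\}=\operatorname{conv}\{\sigma\theta-(v_\theta-a)\mathbf 1:\ \sigma\in\Sigma,\ v_\theta\ge a\}+\mathbb R_+^{T\times N}.\tag{4}$$
The inclusion from left to right follows from $q\le\langle p,v\rangle-a$. For the reverse inclusion, take $q=\langle p,v\rangle-a\ge0$.

Equation (4) gives [Mon], [QCo], [Law] and $I_\theta(v)\ge v_\theta$. Replacing $q$ by $q+\|X-X'\|$ gives [Lip]. If $\phi\in\mathcal F$ dominates $v$, then [Law] and [Lip] give $\phi\ge a$ at each generator in (4). By [QCo] and [Mon], $\phi\ge a$ on the whole set.

For (ii), $I_X(v)$ is the maximum of $\min\{a,\Lambda_a\}$ over $a\in\{v_\theta:\theta\in\Theta\}$. Here $\Lambda_a$ is the maximum of $\langle p,v\rangle-q$ with $p$ supported on $\{\theta:v_\theta\ge a\}$. By Birkhoff's theorem, the mixture of permutations of $\theta$ can be represented by a nonnegative $T\times T$ matrix whose row and column sums equal $p_\theta$. This gives an LP of polynomial size, which remains linear when $X$ is a variable. ∎

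### A.2 Proof of Proposition 2.2

The set $\{y'\in R:y'\ge y\}$ is nonempty by translation invariance. It is closed and bounded below, so it has a point of minimum coordinate sum. By min-closure, this point is least.

The map $\Pi$ is monotone and commutes with adding constants, so it is nonexpansive. Its graph is semilinear over the rationals by quantifier elimination. Thus $\Pi$ is continuous and piecewise affine, and the gradient of each piece is a probability vector. A continuous piecewise affine function on $\mathbb R^r$ is a maximum of minima of its pieces (Ovchinnikov, 2002). The last assertion is immediate. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.4

Let $H_k$ list the basic functions in $G$ that come from comparisons and statements, and write $k\to\theta$ if $H_k$ occurs in $G_\theta$. There are $O(|\mathcal E|)$ of them. Choose an integer $D\ge1$ that bounds every $2\|\theta\|$ and the absolute value of every constant in these functions.

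Put $f_{W_0}=D$ and $f_\theta=0$ otherwise, and let $G^+=\max\{f,G\}$. If the data are consistent, then $x^*=v^*+D\mathbf 1$ lies in $[0,2D]^\Theta$. It is the least solution of $G^+(x)\le x$, because any solution can be translated down until $x_{W_0}=D$. For $0<\lambda<1$, let $x^\lambda$ be the fixed point of the contraction $(1-\lambda)G^+$.

**Step 1: discounting.** We show that there is a polynomially bounded integer $b$ such that, for consistent data, the coordinates of $x^*$ have denominators at most $2^b$ and
$$\|x^*-x^\lambda\|\le2^b\lambda.\tag{5}$$

In every basic function of $G$, including those from Proposition 2.1(iii), select a term that is smallest at $x^*$. Require $x_\theta$ to dominate $f_\theta$ and each term selected in $G_\theta$. Within $[0,2D]^\Theta$ this defines a polytope of solutions with least point $x^*$. So $x^*$ is a vertex and has polynomial encoding length.

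Since $(1-\lambda)G^+(x^*)\le x^*$, monotone iteration gives $0\le x^\lambda\le x^*$. Hence $G^+(x^\lambda)\le x^\lambda+2D\lambda\mathbf 1$. Now select terms that are smallest at $x^\lambda$. Consider the polytope of pairs $(x,e)\in[0,2D]^\Theta\times[0,2D]$ for which $x_\theta+e$ dominates $f_\theta$ and each term selected in $G_\theta$. Its vertices have denominators at most $2^{b_0}$ for some polynomial $b_0$.

Write $(x^\lambda,2D\lambda)$ as a convex combination of vertices. Those with $e>0$ have total weight at most $2^{b_0+1}D\lambda$. Those with $e=0$ are solutions and dominate $x^*$. Therefore $x^\lambda\ge(1-2^{b_0+1}D\lambda)x^*$, which proves (5).

**Step 2: the game.** Choose $\beta>0$ so that $\eta:=4JT^2D\sqrt\beta/\lambda\le1$, and put $\mu=\beta\lambda/(2D)$. Consider the equations
$$
\begin{aligned}
x_\theta&=(1-\lambda)\max\{f_\theta,\ y_\theta,\ \max_{k\to\theta}z_k\},\\
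y_\theta&=(1-\mu)\operatorname{val}M^\theta(x,y_\theta),\\
z_k&=(1-\mu)H_k(x).
\end{aligned}\tag{6}
$$
Each right side is the value of a matrix game. Every entry of that game is a constant plus a nonnegative combination of the unknowns with total weight at most $1-\mu$. So (6) is Shapley's system for a stopping game of polynomial size, and it has a unique solution.

To express this as a limit-average game, add two absorbing states with rewards $\pm A$ for a large $A$. A move with reward $r$ and stopping probability $\nu$ enters them with probabilities $(\nu\pm r/A)/2$.

**Step 3: bounds on the solution.** Clearly $x\ge0$. Let $\bar x=\max_\theta x_\theta$. Fix $\theta$, and write $y=y_\theta$ and $V=\operatorname{val}M^\theta(x,y)$.

The pass column gives $V\le\bar x$, and also $|H_k(x)|\le\bar x+D$. Thus $\bar x\le(1-\lambda)(\bar x+D)$, that is, $\bar x+D\le D/\lambda$. The uniform mixture of the rows $(\theta,t,t)$ gives $V\ge\min\{x_\theta,y+\beta\}$, which rules out $y<0$. Consequently
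$$y\le V\le y+\beta/2,\qquad |z_k-H_k(x)|\le\beta/2.\tag{7}$$

**Step 4: $y$ is close to $I_\theta(x)$.** A mixed row strategy is a family of nonnegative $T\times T$ matrices $Z_{\theta'}$ whose masses $p_{\theta'}$ sum to one. Call it *balanced* if every row and column sum of $Z_{\theta'}$ equals $p_{\theta'}/T$.

By Birkhoff's theorem, balanced strategies represent exactly the mixtures in (1). For such a strategy, the least payoff among the pass and audit columns is $\langle p,x\rangle-q$, where $q$ is the least nonnegative number with $\sum_{\theta'}TZ_{\theta'}\theta'\le\theta+q\mathbf 1$. For any strategy, challenge $\theta'$ pays $y+\beta+p_{\theta'}(x_{\theta'}-y)$.

Suppose $I_\theta(x)\ge y$, and play a balanced strategy that is optimal in (1). Pass and audit pay at least $I_\theta(x)$. All other columns pay at least $y+\beta$. So $V\ge\min\{I_\theta(x),y+\beta\}$, and (7) gives $I_\theta(x)\le y+\beta/2$. This bound is trivial if $I_\theta(x)<y$.

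Conversely, an optimal strategy in $M^\theta$ earns at least $y$ against every column. The challenge columns give $p_{\theta'}(y-x_{\theta'})\le\beta$. The marginal columns bound all row and column sums of $Z_{\theta'}$ by $p_{\theta'}/T+\beta$. Modify the strategy as follows.

1. Delete each $Z_{\theta'}$ with $x_{\theta'}<y-\sqrt\beta$. This removes mass at most $J\sqrt\beta$.
2. Increase each remaining matrix until all its row and column sums equal $p_{\theta'}/T+\beta$. To do so, add the outer product of the row and column deficits divided by $T\beta$. This adds mass at most $JT\beta$.
3. Rescale the total mass to one.

The new strategy is balanced and differs from the old one by at most $4JT\sqrt\beta$ in $\ell_1$ norm. Pass and audit entries have absolute value at most $TD/\lambda$, so these columns still pay at least $y-\eta$. Every prospect in the new support has value at least $y-\sqrt\beta$. Hence $I_\theta(x)\ge y-\eta$.

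**Step 5: rounding.** Steps 3 and 4 give $\|x-(1-\lambda)G^+(x)\|\le\eta$, so $\|x-x^\lambda\|\le\eta/\lambda$. Take $\lambda=2^{-3b-3}$ and a rational $\beta$ of polynomial encoding length with $\eta/\lambda\le2^{-2b-3}$. Approximate the solution of (6) within $2^{-2b-3}$.

For consistent data, the result is at distance less than $2^{-2b-1}$ from $x^*$ by (5). Continued fractions then recover $x^*$ exactly. Subtract $D\mathbf 1$ and test (2) using Proposition 2.1(ii). If the rounding or the test fails, the data are inconsistent. ∎

### B.2 Proof of Lemma 3.5

Let $[u,h]$ be the prospect with entry $h-u$ in position $(1,1)$ and $h+u$ elsewhere. For $s\in[0,1]$, let $g_s(Z)$ be $(1+s)/2$ times the smallest entry of $Z$, plus $(1-s)/2$ times the mean of the other entries.

The smallest entry has the largest weight, so $g_s$ is a minimum of weighted averages. It is concave, monotone, 1-Lipschitz and symmetric in all entries. For $u\ge0$ we have $g_s([u,h])=h-su$.

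**The prospects.** Put $a=8L(n+1)$, $U=20a(n+1)$, $s_i=i/(n+1)$ and $O_i=[iU,10ai^2]$. For $i=1,\dots,n$, define the triple
$$A_i=O_i-[a,s_ia],\qquad B_i=O_i+[a,s_ia],\qquad M_i=O_i-\tau_i\mathbf 1.$$
Each variable $x$ gets its own triple, with $\tau_i=0$ and $\theta_x=A_i$. A constraint $x\ge-c$ becomes $\theta_x\succeq-c\mathbf 1$. Every other constraint gets its own triple, with $\tau_i=\tau$, and the comparisons
$$A_i\succeq\theta_y,\qquad B_i\succeq\theta_z,\qquad\theta_x\succeq M_i.$$
Since $M_i=(A_i+B_i)/2-\tau_i\mathbf 1$, part (i) follows from Proposition 2.1(i) and [Lip].

**The function.** Take a solution with values in $[-L,0]$. Give all three prospects of a variable its value. In the triple of a constraint, assign $(v_A,v_B,v_M)=(y,z,x)$.

For a prospect $P$ in triple $i$, we choose $e\in[-2L,2L]$, put $s=s_i+e/a\in[0,1]$, and define
$$\kappa_P(Z)=v_P+\max\{0,\ g_s(Z)-g_s(P)\}.$$
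This is a symmetric version of the kinked majorants of Wu et al., and it belongs to $\mathcal F$. For $j\ne i$, including $j=0$,
$$g_s(O_j)-g_s(O_i)=10a(j-i)^2-(e/a)U(j-i)\ge5a,$$
because $|e/a|U\le5a$. Each prospect of triple $j$ is within $2a$ of $O_j$, and each $-c\mathbf 1$ is within $2a$ of $O_0=0$. Thus $\kappa_P\ge v_P+a\ge0$ at every constructed prospect outside triple $i$.

Inside the triple, $g_s-g_s(O_i)$ takes the values $e,-e,-\tau_i$ at $A_i,B_i,M_i$. The following choices make $\kappa_P$ dominate all three assigned values.

- For $P=A_i$ take $e=-2L$. For $P=B_i$ take $e=2L$.
- For $P=M_i$ take $e=-2L$ if $v_M\ge v_A$, and otherwise $e=2L$ if $v_M\ge v_B$.
- In the remaining case $v_M+\tau_i\ge(v_A+v_B)/2$. Take $e=(v_A-v_B)/2$.

Finally, let $\phi=\min\{0,g_0,\min_P\kappa_P\}$. Since $g_0>0$ on all triples, $\phi$ takes the assigned values there. Also $\phi(-c\mathbf 1)=-c$ for $c\in[0,L]$. ∎

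### B.3 Proof of Theorem 3.1(ii) and Corollary 3.2

**Membership in NP.** Add $X$ to $\Theta$. By Proposition 2.1(iii), the feasible set is a finite union of polytopes defined by inequalities of polynomial encoding length. So the minimum of $v_X$ is attained at a vector of polynomial encoding length. Its feasibility can be checked by Proposition 2.1(ii).

**Hardness.** Let $R$ fail to be min-closed. Rational points are dense in $R$ and its complement is open, so there are rational $a,b\in R$ with $w=\min\{a,b\}\notin R$. Translate so that $a,b\le0$. Choose a rational $\eta>0$ smaller than the distance from $w$ to $R$.

Put $e=\min_iw_i$ and $S=\{i:a_i>w_i\}$. Then $b=w$ on $S$ and $a=w$ off $S$.

Take a 3-CNF formula. For each Boolean variable $k$, introduce a tuple $y^k$, subject to the statement $y^k\in R$, and variables $t_k,f_k$. Impose
$$y^k\ge w,\qquad t_k\ge y^k_i-(w_i-e)\quad(i\in S),\qquad f_k\ge y^k_i-(w_i-e)\quad(i\notin S).$$
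Associate $f_k$ with the positive literal of $k$ and $t_k$ with the negative literal. Introduce an output variable $o\ge e$. For each clause, require $o$ to dominate the minimum of the three associated variables, using one auxiliary variable. Apply Lemma 3.5 with $L=\max\{1,-e\}$, and let $X=\theta_o$.

The data are consistent: take $y^k=a$ and set all other variables to zero.

If the formula is satisfiable, take $y^k=a$ for true variables and $y^k=b$ for false ones. Give all other variables their least permitted values, which lie in $[e,0]$. Then $f_k=e$ for true $k$ and $t_k=e$ for false $k$. Hence $o=e$ and $\psi(X)=e$.

If the formula is unsatisfiable, consider any solution. Since $y^k\in R$ and $y^k\ge w$, some coordinate satisfies $y^k_i\ge w_i+\eta$. Thus $\max\{t_k,f_k\}\ge e+\eta$. Declare $k$ true exactly when $t_k\ge e+\eta$. Some clause is falsified, and its three associated variables are all at least $e+\eta$. Hence $\psi(X)\ge e+\eta$.

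For the corollary, an inequality with one positive coefficient has the form $y_i\ge\langle p,y\rangle+c$ with $p\ge0$, so it is min-closed. If $a_1,a_2>0$, take $y$ on the boundary and $y'=y+(a_2,-a_1,0,\dots,0)$. Both points satisfy the inequality and their minimum does not. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

We have $G(v^k)\le v^{k+1}\le v^*$, so $G^k(v^0)\le v^k\le v^*$. The increasing sequence $G^k(v^0)$ converges to a feasible vector below $v^*$, hence to $v^*$. It suffices to bound the error of this sequence.

Define $x(t)=(1-t)v^0+tG(v^0)$ on $[0,1]$, and extend it by $x(t+1)=G(x(t))$. This path is continuous, nondecreasing and piecewise affine. Let $\dot x(t)$ be its left derivative.

**Step 1: a backward walk.** Fix $\theta$ and $t>1$. On an interval ending at $t$, the coordinate $x_\theta$ is given by a single term $\langle p,x(\cdot-1)\rangle+c$. It can be taken from one optimal vertex in (1), or from one piece of a repair map whose cell contains the argument. Therefore
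$$\dot x_\theta(t)=\langle p,\dot x(t-1)\rangle.\tag{8}$$
Move from $(\theta,t)$ to $(\theta',t-1)$ with probability $p_{\theta'}$. Let $\xi=x_{\theta'}(t-1)-x_\theta(t)$ be the change of level. For some $B\ge1$ depending only on $\mathcal Q$, each step is of one of two kinds:

- *upward*: $\xi\ge0$ surely;
- *noisy*: $|\xi|\le B$, $\mathbb E\xi\ge0$ and $\mathbb E\xi^2\ge1/B$.

Terms from (1) are upward because of the minimum over the support. Pieces whose $p$ is a unit vector are upward by (a). For any other piece, $\mathbb E\xi=-c\ge0$ by (a), and $\xi$ is bounded by (b). Its largest possible $|\xi|$ is at least $\max\{|c|,\operatorname{osc}_p/2\}$. This is bounded away from zero by (c), since the spread attains its infimum on a polyhedron. There are finitely many pieces, so one constant $B$ works for all.

**Step 2: paths that carry the derivative.** Run the walk for $k_0<t$ steps. Let $\theta_j$ be its prospects and $Z_j=x_{\theta_j}(t-j)$ its levels. By (8),
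$$\dot x_\theta(t)=\mathbb E\,\dot x_{\theta_{k_0}}(t-k_0).$$
Call a path *live* if its last derivative is positive. By (8), all derivatives along a live path are positive. Since $x$ is nondecreasing, $\theta_i=\theta_j$ with $i<j$ then forces $Z_j<Z_i$. So a live path has no nondecreasing subsequence of $J+1$ levels.

**Step 3: such a subsequence is likely.** For this estimate, extend the walk beyond $k_0$ by upward steps of size zero. Start an *attempt* at the current level $z$. End it at the first later time when either the level is at least $z$ or the last $J$ steps were upward.

If the attempt survives its first step, the depth $Y=z-Z$ lies in $(0,B]$. Follow $Y$ until it leaves $(0,8JB)$, shortening an upward step if it would take $Y$ below $-B$. Then $Y+B$ is a nonnegative supermartingale. So $Y$ reaches $8JB$ with probability at most $1/(4J)$.

The quantity $((8J+1)B-Y)^2$ is at most $(8J+2)^2B^2$. It does not decrease on upward steps, and it grows by at least $1/B$ in expectation on noisy steps. The expected number of noisy steps before exit is thus at most $(8J+2)^2B^3$. This number exceeds $n_0=\lceil4J(8J+2)^2B^3\rceil$ with probability at most $1/(4J)$.

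With probability at least $1-1/(2J)$, the attempt therefore ends within $1+(n_0+1)J$ steps. Put $k_0=J(1+(n_0+1)J)=O(J^5)$. With probability at least $1/2$, $J$ successive attempts all end within $k_0$ steps. Then either one of them ends with $J$ upward steps, or their endpoints have nondecreasing levels. In both cases the path is not live.

**Step 4: convergence.** It follows that $\|\dot x(t)\|\le\frac12\|\dot x(t-k_0)\|$. By (8), we also have $\|\dot x(t)\|\le\|G(v^0)-v^0\|\le\|v^*-v^0\|$ for all $t>0$. Integrating gives
$$\|v^*-x(jk_0)\|\le2k_0\,2^{-j}\,\|v^*-v^0\|.\qquad∎$$

### C.2 Proof of Theorem 4.1(ii)

Let $(P,p,c)$ be a piece of $\Pi_i$ that violates Definition 4.1, and let $S$ be the support of $p$. The piece is not the function $y_i$, so $\Pi_i(y)>y_i$ at some interior point of $P$. Raising $y_i$ slightly there leaves $\Pi(y)$ unchanged. Hence $i\notin S$.

**Step 1: a ladder.** We find fixed integers $m_j$, $j\in S$, with $\sum_jp_jm_j<0$. For any height $h$, we also find increasing levels $\ell_k$, points $y^1,\dots,y^h$ and a width $w$ such that, for $1\le k\le h$,
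$$\Pi_i(y^k)=\ell_k,\qquad y^k_j\le\ell_{k+m_j}\ \ (j\in S),\qquad y^k+[0,w]^r\subseteq P.\tag{9}$$
All numbers used will have $O(h)$ bits, with $2^{-O(h)}\le w\le\ell_1-\ell_0$.

*Suppose (a) fails.* Fix a rational interior point $y$ and put $\Delta_j=y_j-\Pi_i(y)$, so that $\sum p_j\Delta_j=-c<0$. Take $\ell_k=kc$ and $m_j=\lceil\Delta_j/c\rceil$. Then $\sum p_jm_j<0$. Let $y^k$ be the translate of $y$ with $\Pi_i(y^k)=\ell_k$, and let $w$ be a small constant.

*Suppose (b) or (c) fails.* We use a line $y(t)=\bar y+tz$ with rational $\bar y,z$, where $z$ is not constant on $S$.

- If (b) fails, take $\bar y$ in the interior of $P$ and let $z$ be a recession direction.
- If (c) fails, take $\bar y\in P$ of spread zero and let $z$ point to an interior point of positive spread.

After shifting and shrinking $z$, we have $\langle p,z\rangle=0$ and $\|z\|\le1/2$. Strict concavity gives $\sum p_j\log(1+z_j)<0$. For a rational $\rho>1$ close enough to one, the integers $m_j=\lfloor\log_\rho(1+z_j)\rfloor+1$ therefore satisfy $\sum p_jm_j<0$ and $\rho^{m_j}>1+z_j$.

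Put $\ell_k=t_0\rho^k$, and let $y^k$ be the translate of $y(\ell_k)$ with $\Pi_i(y^k)=\ell_k$. For $j\in S$,
$$y^k_j=\ell_k(1+z_j)+\bar y_j-\Pi_i(\bar y).$$
If (b) fails, a large constant $t_0$ and a small constant $w$ give (9). If (c) fails, then $\bar y_j=\Pi_i(\bar y)$ on $S$. In that case take $t_0=\rho^{-h}$ and let $w$ be a small constant multiple of $t_0$.

**Step 2: the height.** Since $\sum p_jm_j<0$, some $\omega>1$ satisfies $\sum p_j\omega^{m_j}\le1$. Consider the walk that starts at $1$ and takes step $m_j$ with probability $p_j$. It leaves $\{1,\dots,h\}$ almost surely. As $\omega$ raised to its position is a supermartingale, it leaves at the top with probability at most $\omega^{-h}$. Put $\varepsilon=2^{-n-1}$ and choose $h=O(n)$ with $\omega^{-h}\le\varepsilon$.

**Step 3: the instance.** Let $\bar m=\max_j|m_j|$. Introduce variables $x_k\ge\ell_k$ for $-\bar m\le k\le h+\bar m$. For $1\le k\le h$, introduce a tuple $u^k$, subject to the statement $u^k\in R$ and to
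$$u^k\ge y^k,\qquad u^k_j\ge x_{k+m_j}-(\ell_{k+m_j}-y^k_j)\ \ (j\in S),\qquad x_k\ge u^k_i.$$
For $k\le0$, impose
$$x_k\ge\min\{x_1,\ \ell_1+(1-\varepsilon)w\}-(\ell_1-\ell_k-\varepsilon w).$$
This uses two auxiliary variables, one for the constant and one for the minimum. In the assignments below they take their least permitted values. Translate all levels and points down by a common amount, and choose $L=2^{O(n)}$ so that all values used lie in $[-L,0]$ and all offsets lie in $[0,L]$. Then Lemma 3.5 applies. Let $\theta=\theta_{x_0}$.

**Step 4: the limit.** The assignment $x_k=\ell_k+w$, $u^k=\Pi(y^k)+w\mathbf 1$ satisfies every constraint. So the data are consistent, and at $v^*$ the excesses $e_k=x_k-\ell_k$ lie in $[0,w]$.

By (9) and the monotonicity of $\Pi$, we have $e_k\ge\sum p_je_{k+m_j}$ for $1\le k\le h$. For $k\le0$ we have $e_k\ge\bar e:=\min\{w,e_1+\varepsilon w\}$. Step 2 gives $e_1\ge(1-\varepsilon)\bar e$, which forces $\bar e=w$. Thus $v^*_\theta=\ell_0+w$.

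**Step 5: the iterates.** For $s\in[0,w]$, consider the assignment
$$x_k=\ell_k+s\ \ (k\ge1),\qquad x_k=\ell_k+s+\varepsilon w\ \ (k\le0),$$
$$u^k_i=\ell_k+s,\qquad u^k_j=\Pi_j(y^k)+s+\varepsilon w\ \ (j\ne i).$$
Since $i\notin S$, it satisfies all constraints except possibly the statements. By Lemma 3.5(ii), it extends to an interpolable vector $V(s)$ that satisfies the comparisons and is nondecreasing in $s$.

Moreover $\Pi(u^k)\le\Pi(y^k)+(s+\varepsilon w)\mathbf 1$, so $V(s+\varepsilon w)$ dominates the repaired values of $V(s)$. By induction, $v^j\le V(j\varepsilon w)$ for $j<2^n$. In particular,
$$\ell_0\le v^j_\theta\le\ell_0+(j+1)\varepsilon w\le\ell_0+w/2.$$
Together with Step 4, this proves the claim. ∎

## D Proof of Theorem 5.1

Let the circuit have $n$ inputs and gates of fan-in two, so that $1\le\mathrm{opt}\le n$. Introduce a variable for each input and each gate, with low values representing truth. For an input, impose $x\ge0$. For a gate with arguments $y,z$, impose $x\ge\min\{y,z\}$ if it is an OR gate, and both $x\ge y$ and $x\ge z$ if it is an AND gate.

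Apply Lemma 3.5 with $L=1$, and let $X$ be the prospect of the output. Each input yields a single comparison $\theta_x\succeq0$. Replace every other comparison $W\succeq Y$ by $n$ chains $W\succeq P_j\succeq Y$, where the $P_j$ are prospects of fresh variables. The function $\phi=0$ satisfies all comparisons.

Take an optimal satisfying assignment and $0<s\le1$. Give the value $-s$ to true inputs and gates, and zero to false ones. Give each $P_j$ the value of its $Y$. Lemma 3.5(ii), applied without the input constraints, realizes these values. Exactly $\mathrm{opt}$ comparisons fail, each by $s$. The choices $s=1/\mathrm{opt}$ and $s=1$ give the claimed upper bounds.

Conversely, let $\phi\in\mathcal F$ satisfy $\phi(0)=0$, and let $\phi(X)<t\le0$. Say that $W\succeq Y$ is *cut at* $t$ if $\phi(W)<t\le\phi(Y)$. We claim that at least $\mathrm{opt}$ comparisons are cut at $t$.

If a replaced comparison is cut, each of its $n$ chains contains a cut comparison. Otherwise, declare an input true when its value is below $t$. By [QCo] and induction through the circuit, every gate with value below $t$ is true. The output is therefore true, so at least $\mathrm{opt}$ input comparisons are cut. This proves the claim.

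Hence $\phi(X)<0$ requires at least $\mathrm{opt}$ failures. Integrating the number of cut comparisons over $t\in(\phi(X),0]$ gives
$$\sum_k\max\{\phi(Y_k)-\phi(W_k),0\}\ \ge\ \mathrm{opt}\cdot|\phi(X)|.$$
These are the matching lower bounds. ∎
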